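# Multiple robustness determines the identification formula in causal mediation analysis across principal strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural mediation effects within principal strata are identified under monotonicity, principal ignorability and mediator ignorability, and the resulting formula has a quadruply robust estimator. Existing sensitivity analyses lose part of this robustness. We determine when the loss can be avoided. For any causal diagram with finite-valued variables and a continuous baseline covariate, a counterfactual mean has a multiply robust formula compatible with the single-world causal model if and only if it is identified under independent errors, and the formula is then unique. Under monotonicity, any compatible formula for a principal causal effect other than the principal ignorability formula keeps at most two of the four protections. Its minimax error also contains the square of the error in the principal score. Unmeasured mediator–outcome confounding behaves differently. We find the exact range of quadruply robust values of the indirect effect, and we classify the quadruply robust formulas that average a conditional effect over covariates. For a binary outcome, they multiply the usual conditional indirect effect by a factor between zero and one.

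## 1 Introduction

### 1.1 Background and motivation

Suppose that a treatment $Z$ is followed by a binary event $D$, a mediator $M$ and an outcome $Y$. Cheng and Li (2023) study natural direct and indirect effects within the principal strata defined by $U=(D_1,D_0)$. Besides ignorable treatment assignment, their formula rests on three unverifiable assumptions: monotonicity, principal ignorability and ignorability of the mediator. Their estimator uses one working model for each of $Z$, $D$, $M$ and $Y$. It is *quadruply robust*, meaning that any one of the four models may be wrong.

A sensitivity analysis replaces an unverifiable assumption by an alternative and so produces a new formula. The available estimators of these new formulas are less robust than the original one.

**Example 1** (Sensitivity to principal ignorability). Compliers may differ from always-takers who have the same covariates. Ding and Lu (2017) describe the difference by a ratio of outcome means, and Nguyen et al. (2024) develop several other scales. Under the ratio model, the triply robust estimator of Jiang et al. (2022, Theorem S7) comes to require a correct principal score model. The corresponding estimator of Cheng and Li (2023, Proposition S2) requires both the principal score model and the mediator model.

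**Example 2** (Sensitivity to mediator ignorability). The mediator and the outcome may have an unmeasured common cause. The sensitivity estimators of Tchetgen Tchetgen and Shpitser (2012), Cheng and Li (2023, Proposition S4) and Ou et al. (2026) all require a correct mediator model, although the main analyses do not.

These results concern particular sensitivity models. They leave open whether a better chosen model would keep all four protections. We therefore ask: *among all formulas that could equal the causal effect, which can be estimated with quadruple robustness?*

### 1.2 Prior work and our contribution

Earlier theory starts from a functional of the observed law and studies its estimators. Robins and Rotnitzky (2001) discuss the existence of doubly robust estimators, and Rotnitzky et al. (2021) characterize parameters with a mixed bias property. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) give lower bounds in terms of nuisance errors. The latter obtain a squared error term for a class of generalized regression functionals. A separate literature asks how much more is identified under independent errors than under single-world assumptions (Robins and Richardson, 2010; Tchetgen Tchetgen and VanderWeele, 2014; Levis and Bonvini, 2026). To our knowledge, robustness has not previously been used to characterize an identification formula.

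We obtain three groups of results.

1. In a general causal diagram, multiple robustness selects exactly the formula given by independent errors (Theorem 1).
2. For effects within principal strata, one or two of the four protections already force the formula of Cheng and Li (Theorem 2). Every other compatible formula incurs a squared nuisance error (Theorem 3). The loss in Example 1 is thus unavoidable.
3. The loss in Example 2 is avoidable. We give the exact range of quadruply robust answers (Theorem 4) and classify the formulas of the usual covariate-averaged type (Theorem 5).

Theorems 1–4 cover all continuous formulas and all estimators. They do not assume that the formula is differentiable or that it is an average over covariates.

The proofs build on the observation of Ritov and Bickel (1990) and Robins and Ritov (1997) that rapid oscillation of an unrestricted nuisance function is invisible in a finite sample. We combine it with the purification theorem of Dvoretzky et al. (1951). If the model for $D$ is unrestricted, the data cannot exclude that $U$ is nearly a deterministic, rapidly varying function of the covariates. In that case monotonicity and principal ignorability nearly hold automatically, so a robust formula must return the answer that they imply.

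## 2 Notation, causal estimands and identification rules

### 2.1 Observed data and nuisance functions

The covariate $X$ has a fixed nonatomic law $\nu$ on a unit cube $\mathcal X$. Our negative results hold even if $\nu$ is known, and our estimators do not use it. The other variables $V_1,\dots,V_J$ take finitely many values and are the nodes of a directed acyclic graph. Each may also depend on $X$.

A *table* $q_j$ is a conditional probability mass function for $V_j$ given its parents. A *response function* maps each parent configuration to a value of $V_j$, and we identify it with a table of zeros and ones. For each node, fix a set $\mathcal R_j$ of response functions and let $\mathcal Q_j$ be its convex hull. Taking all response functions leaves the table unrestricted.

Let $\mathcal Q=\prod_j\mathcal Q_j$, and assume that the tables in its relative interior $\mathcal Q^\circ$ are strictly positive. Let $\mathcal P$ be the set of measurable maps $x\mapsto q(x)$ whose range lies in a compact subset of $\mathcal Q^\circ$. Each $q\in\mathcal P$ determines an observed law $P_q$, from which we have $n$ independent observations. We often suppress the argument $X$.

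In the mediation problem the graph is complete, with order $Z,D,M,Y$. The mediator has at least two levels. The outcome has finite support $\mathcal Y$, scaled so that $\{0,1\}\subseteq\mathcal Y\subset[0,1]$. The four tables are $\pi_z$, $p_{zd}$, $r_{zd}(m)$ and $s_{zdm}(y)$, and $\mu_{zd}(m)=\sum_y y\,s_{zdm}(y)$.

The tables of $Z$, $M$ and $Y$ are unrestricted. We let $\mathcal R_D$ consist of the three nondecreasing functions of $z$. Then $\mathcal Q_D$ is the triangle $p_{11}\ge p_{01}$, with barycentric coordinates

$$e_{10}=p_{11}-p_{01},\qquad e_{11}=p_{01},\qquad e_{00}=p_{10}.$$

This restricts only the observed law and does not exclude defiers.

### 2.2 Causal models and estimands

The full data consist of $X$ and random response functions $F=(F_1,\dots,F_J)$, with $V_j=F_j(V_{\mathrm{pa}(j)})$. We do not require $F_j\in\mathcal R_j$. In the mediation problem, $F$ lists $Z$ and all potential values $D_z$, $M_{zd}$ and $Y_{zdm}$. We write $M_z=M_{zD_z}$, $Y_{zm}=Y_{zD_zm}$ and $Y_z=Y_{zM_z}$.

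A *causal model* $\mathcal K$ is a closed set of pairs $(q,\Lambda)$, where $q\in\mathcal Q$ and $\Lambda$ is a law of $F$. A full-data law in $\mathcal K$ *generates* $q\in\mathcal P$ if the conditional law $\Lambda_x$ of $F$ satisfies $(q(x),\Lambda_x)\in\mathcal K$ for almost every $x$. We use three models.

- **Independent errors, $\mathcal K_{\rm ie}$** (Pearl, 2009). The $F_j$ are mutually independent, and $F_j$ takes values in $\mathcal R_j$ with mean $q_j$. In the mediation problem this includes monotonicity.
- **Single world, $\mathcal K_{\rm sw}$** (the FFRCISTG model; see Robins and Richardson, 2010). For each configuration $v$, the variables $F_j(v_{\mathrm{pa}(j)})$ are mutually independent with laws $q_j(\cdot\mid v_{\mathrm{pa}(j)})$.
- **Ignorable treatment only, $\mathcal K_0$** (for the mediation problem). The treatment has law $\pi$. For each $z$, it is independent of $(D_z,M_z,Y_z)$, whose mass function is $p_{zd}\,r_{zd}(m)\,s_{zdm}(y)$.

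Thus $\mathcal K_{\rm ie}\subseteq\mathcal K_{\rm sw}\subseteq\mathcal K_0$. The phrase "with monotonicity" adds the restriction $\Lambda(D_1\ge D_0)=1$.

Our estimands have the form $\mathbb E[a(F)\mid b(F)=1]$, where $a$ is real-valued and $b$ is an indicator. Fix a stratum $u=d_1d_0\in\{10,11,00\}$ and put $\theta_u^{(zz')}=\mathbb E[Y_{zM_{z'}}\mid U=u]$. The principal natural indirect and direct effects are

$$\mathrm{PNIE}_u=\theta_u^{(11)}-\theta_u^{(10)},\qquad \mathrm{PNDE}_u=\theta_u^{(10)}-\theta_u^{(00)},$$

and their sum is the principal causal effect $\mathrm{PCE}_u$. The formula of Cheng and Li for $\theta_u^{(zz')}$ is

$$T^{\rm CL}(q)=\frac{\mathbb E[e_u\,\eta_{zz'}]}{\mathbb E[e_u]},\qquad \eta_{zz'}=\sum_m\mu_{zd_z}(m)\,r_{z'd_{z'}}(m).\tag{1}$$

For a contrast, $T^{\rm CL}$ denotes the corresponding difference.

### 2.3 Identification rules and their robustness

**Definition 1** (Compatible rule). A *rule* is a map $T:\mathcal P\to\mathbb R$ that is continuous under $L_2(\nu)$ convergence of maps with values in a common compact subset of $\mathcal Q^\circ$. It is *compatible* with $\mathcal K$ if, for every $q\in\mathcal P$, some full-data law in $\mathcal K$ generates $q$, has $\mathbb P(b=1)>0$, and gives the estimand the value $T(q)$.

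Compatibility says only that the formula never returns an impossible value. It holds for the formula of any sensitivity model within $\mathcal K$ that can generate every observed law. It also holds for an attained endpoint of a sharp sensitivity interval, of the kind studied by Chen et al. (2026).

**Definition 2** (Robust rule). A rule $T$ is *robust at node $j$* if the following holds whenever the other tables $q_{-j}$ are fixed polynomial functions of $x$. There are estimators $\widehat T_n$ and constants $\varepsilon_n\to0$, which may depend on $q_{-j}$, such that

$$P_q^n\{|\widehat T_n-T(q)|>\varepsilon_n\}\to0$$

for every $q\in\mathcal P$ with these other tables. A rule is *multiply robust* if it is robust at every node. In the mediation problem we then call it *quadruply robust*.

This requirement is deliberately weak. The other nuisance functions are smooth and known, a different estimator may be used at each node, the rate may be arbitrarily slow, and convergence need not be uniform. Root-$n$ consistency in the union models of Cheng and Li (2023, Theorem 4) implies it. Some rate is needed, because universally consistent regression (Stone, 1977) gives mere consistency without any working model.

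## 3 Connection between multiple robustness and independent errors

**Theorem 1** (Existence and uniqueness). *Consider any graph and any estimand as in Section 2.*

*(a) Let $T$ be compatible with $\mathcal K_{\rm sw}$ and robust at every node whose response function enters $a$ or $b$. Then $T(q)=\mathbb E[a\mid b=1]$ under every law in $\mathcal K_{\rm ie}$ that generates $q$ and has $\mathbb P(b=1)>0$.*

*(b) Suppose that $\mathcal K_{\rm ie}$ identifies $\mathbb E[ab]$ and $\mathbb E[b]$ throughout $\mathcal P$, with $\mathbb E[b]>0$. Then their ratio is a multiply robust rule compatible with $\mathcal K_{\rm sw}$.*

*In particular, a counterfactual mean $\mathbb E[a(F)]$ has a multiply robust rule compatible with $\mathcal K_{\rm sw}$ if and only if it is identified under $\mathcal K_{\rm ie}$. The rule is then unique.*

An analyst who accepts only single-world assumptions, but insists on multiple robustness, must therefore report the same number as an analyst who assumes independent errors. In the mediation problem that number is (1). Monotonicity is not assumed in part (a). It enters the conclusion because the vertices of the triangle $p_{11}\ge p_{01}$ are the monotone response functions.

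**Remark 1.** If the table of $D$ is unrestricted, no multiply robust rule for $\mathbb E[Y_{1M_0}]$ is compatible with $\mathcal K_{\rm sw}$. Indeed, take constant tables with $p_{11}=p_{01}=1/2$. Independent errors then permit both $D_1=D_0$ and $D_1=1-D_0$. The two values of $\mathbb E[Y_{1M_0}]$ differ by $\frac12\sum_m\{\mu_{11}(m)-\mu_{10}(m)\}\{r_{01}(m)-r_{00}(m)\}$, which is generally nonzero.

## 4 Departures from the cross-world assumptions

### 4.1 Which protections can be kept

For effects within principal strata, much less than quadruple robustness determines the formula.

**Theorem 2** (Protections that force formula (1)). *In each case below, $T^{\rm CL}$ is the only rule that is compatible with the causal model and robust at every node of $S$.*

| Case | Estimand | Causal model | $S$ |
|---|---|---|---|
| (i) | $\theta_u^{(zz)}$ or $\mathrm{PCE}_u$ | $\mathcal K_0$ | $\{D\}$ |
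| (ii) | $\theta_u^{(zz)}$ or $\mathrm{PCE}_u$ | $\mathcal K_0$ with monotonicity | $\{M,Y\}$ |
| (iii) | $\theta_u^{(zz')}$, $\mathrm{PNIE}_u$ or $\mathrm{PNDE}_u$ | $\mathcal K_{\rm sw}$ | $\{D,M\}$ or $\{D,Y\}$ |
| (iv) | $\theta_u^{(zz')}$, $\mathrm{PNIE}_u$ or $\mathrm{PNDE}_u$ | $\mathcal K_{\rm sw}$ with monotonicity | $\{M,Y\}$ |

By case (i), a compatible sensitivity analysis that changes the principal causal effect cannot be robust to the principal score model. This holds whether it relaxes principal ignorability, monotonicity or both. If monotonicity is retained, case (ii) shows that it loses a second protection as well. The next result shows that the list in cases (iii) and (iv) is complete for the compliers' cross-world mean.

**Proposition 1** (Sharpness). *For $\theta_{10}^{(10)}$ and each $j\in\{D,M,Y\}$, some rule $T\neq T^{\rm CL}$ is compatible with $\mathcal K_{\rm sw}$ with monotonicity and is robust at $Z$ and $j$. Some rule $T\ne T^{\rm CL}$ is compatible with $\mathcal K_{\rm sw}$ and is robust at $Z$, $M$ and $Y$.*

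### 4.2 Consequences for nonparametric estimation

With machine learning estimates of the nuisance functions, Cheng and Li (2023, Theorem 5) impose rate conditions only on products of two different errors. This feature also characterizes their formula.

**Theorem 3** (Unavoidable squared error). *Take any case of Theorem 2 and any compatible rule $T\ne T^{\rm CL}$. There are a node $j\in S$, a map $\widehat q\in\mathcal P$ and constants $c,\delta_0>0$ such that, for every $n$ and every $0<\delta\le\delta_0$,*

$$\inf_{\widehat T_n}\ \sup_q\ P_q^n\{|\widehat T_n-T(q)|\ge c\,\delta^2\}\ge\tfrac12.$$

*The supremum is over $q\in\mathcal P$ with $q_{-j}=\widehat q_{-j}$ and $\|q_j-\widehat q_j\|_\infty\le\delta$.*

Here $\widehat q$ plays the role of a preliminary estimate, as in Balakrishnan et al. (2023). Three of its four components are exact, so all pairwise products of errors vanish and $T^{\rm CL}$ is estimable at rate $n^{-1/2}$. For $T$, that rate requires $\delta=O(n^{-1/4})$. In case (i), the nuisance function concerned is always the principal score.

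**Remark 2.** The conclusions of Theorems 2 and 3 for $S=\{D\}$ remain true if compatibility is replaced by the condition that, for some constant $C$ and all $q$,

$$\mathbb E[e_u]\,|T(q)-T^{\rm CL}(q)|\le C\,\mathbb E\big[1-\max_{u'}e_{u'}\big].\tag{2}$$

This covers the mean-ratio rule of Ding and Lu (2017). For $\theta_{10}^{(11)}$ and a ratio $\xi>0$, that rule adds $(\xi-1)\eta_{11}e_{10}e_{11}/(\xi e_{10}+e_{11})$ to the integrand in the numerator of (1). Hence (2) holds with $C=|\xi-1|/\min(\xi,1)$. The rule is robust at both $M$ and $Y$, but it can leave the range of the outcome, as Nguyen et al. (2024) point out. By case (ii), every departure from (1) that has these two protections must sometimes return a value that is impossible under monotonicity.

## 5 Quadruply robust sensitivity analysis for mediator ignorability

### 5.1 The range of robust answers

We now study $\mathrm{PNIE}_u$ under $\mathcal K_0$, which allows arbitrary mediator–outcome confounding. Uniqueness fails here, since the rule that always returns zero is compatible and robust. Write

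$$\Delta(m)=r_{1d_1}(m)-r_{0d_0}(m),\qquad \mu(m)=\mu_{1d_1}(m),\qquad t_+=\max(t,0),$$

and define

$$\tau^+(q)=\frac{\mathbb E\big[e_u\sum_m\Delta(m)_+\,\mu(m)\big]}{\mathbb E[e_u]},\qquad \tau^-(q)=\frac{\mathbb E\big[e_u\sum_m\Delta(m)_+\{\mu(m)-1\}\big]}{\mathbb E[e_u]}.$$

**Theorem 4** (Exact range). *(a) Every rule for $\mathrm{PNIE}_u$ that is compatible with $\mathcal K_0$ and robust at $D$ and $M$ satisfies $\tau^-\le T\le\tau^+$.*

*(b) For every $q^0\in\mathcal P$, each point of $[\tau^-(q^0),\tau^+(q^0)]$ is the value at $q^0$ of a quadruply robust rule compatible with $\mathcal K_0$ with monotonicity.*

The length of this interval is the total variation distance between the two mediator distributions, averaged over the stratum. If these distributions agree, every compatible quadruply robust rule reports no indirect effect.

### 5.2 Classification of local rules

The confounding-function formulas of Cheng and Li average a conditional effect over the stratum. Accordingly, call a rule *local* if

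$$T(q)=\mathbb E[\phi(X,q(X))]\big/\mathbb E[e_u],$$

where $\phi$ is bounded, measurable in $x$, continuous on $\mathcal Q^\circ$, and does not involve $\pi$. For a bounded measurable function $h(x,m,y)$, put

$$\tau^h(q)=\frac{\mathbb E\big[e_u\sum_m\Delta(m)\,\mu^h(m)\big]}{\mathbb E[e_u]},\qquad \mu^h(m)=\sum_y h(X,m,y)\,s_{1d_1m}(y).\tag{3}$$

This is the indirect effect formula of Cheng and Li applied to the recoded outcome $h(X,M,Y)$.

**Theorem 5** (Classification). *A local rule for $\mathrm{PNIE}_u$ is compatible with $\mathcal K_0$ and quadruply robust if and only if it equals $\tau^h$, where*

$$\max\{0,\;y+\lambda(x)-1\}\le h(x,m,y)\le\min\{y,\;\lambda(x)\}\tag{4}$$

*for some measurable $\lambda:\mathcal X\to[0,1]$. For a binary outcome, these are exactly the rules*

$$\frac{\mathbb E[\lambda(X)\,e_u\,(\eta_{11}-\eta_{10})]}{\mathbb E[e_u]},\qquad 0\le\lambda\le1.\tag{5}$$

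For a binary outcome, such a sensitivity analysis can discount a conditional indirect effect, but it cannot enlarge the effect or reverse its sign.

Each rule in Theorem 5 comes from a sensitivity model. Keep monotonicity and principal ignorability, and replace mediator ignorability by

$$\mathbb E[Y_{1m}-Y_{1m'}\mid U=u,M_1,M_0,X]=\mu^h(m)-\mu^h(m')\quad\text{for all }m,m'.\tag{6}$$

Then $\mathrm{PNIE}_u=\mathbb E[\mu^h(M_1)-\mu^h(M_0)\mid U=u]=\tau^h$. The proof of Theorem 5 shows that, under (4), this model can generate every observed law.

Condition (6) lets a confounder shift the outcome without modifying the effect of the mediator, an idea also used in the bias formulas of VanderWeele (2010). For a binary outcome, $\lambda(x)$ is the fraction of the mediator–outcome risk difference that is causal.

**Example 3** (Binary mediator and outcome). Take constant tables with $r_{1d_1}(1)=0.6$, $r_{0d_0}(1)=0.4$, $\mu(1)=0.7$ and $\mu(0)=0.2$. Formula (1) gives $\mathrm{PNIE}_u=0.10$. Monotonicity and principal ignorability alone allow every value in $[-0.5,0.5]$, since $\mathbb E[Y_1\mid U=u]=0.5$ and $M_0=1-M_1$ is possible. Quadruply robust compatible rules give exactly $[-0.06,0.14]$, and the local ones give exactly $[0,0.10]$.

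### 5.3 Estimation

No new estimator is needed for (3). Theorem 4 of Cheng and Li (2023) concerns an observed-data functional, so it applies with $Y$ replaced by $h(X,M,Y)$. Under their regularity conditions, their estimator is then consistent and asymptotically normal for $\tau^h$ when any three of the working models for $\pi$, $p$, $r$ and $\mu^h$ are correct. It is efficient when all four are correct.

For (5), the fits from the main analysis can be reused. With $\psi_u^{(zz')}$ and $\delta_u$ denoting the influence function components in their Theorem 3, the estimator is

$$\mathbb P_n\big[\lambda(X)\{\widehat\psi_u^{(11)}-\widehat\psi_u^{(10)}\}\big]\Big/\mathbb P_n\big[\widehat\delta_u\big].$$

In contrast to the estimators in Example 2, it remains consistent when the mediator model is wrong.

## 6 Discussion

Our results do not make cross-world assumptions more credible. They show that quadruple robustness is a special property of the formula that these assumptions produce. A principal score model may be dispensable in the main analysis, but it becomes essential once principal ignorability or monotonicity is questioned.

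There are four limits to the conclusions.

- Robustness refers to the nuisance functions in the likelihood factorization, one of which is left unrestricted. Smoothness assumptions on that function, or another parameterization, give a different problem.
- Compatibility is required at every law in $\mathcal P$, including laws close to the boundary. Remark 2 weakens this requirement for the principal score.
- The mediator and outcome have finite support. We do not classify rules for continuous mediators or unbounded outcomes.
- We study convergence to the value of a rule. An estimated bound can remain conservative under misspecification without converging to the sharp bound (Dorn et al., 2025).

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chen, X., Harhay, M. O. and Li, F. (2026). Beyond principal ignorability: Sharp sensitivity bounds for principal stratification. arXiv:2606.01669.

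Cheng, C. and Li, F. (2023). Identification and multiply robust estimation in causal mediation analysis across principal strata. arXiv:2304.10025.

Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. *J. R. Stat. Soc. B* 79, 757–777.

Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *J. Amer. Statist. Assoc.* 120, 331–342.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22, 1–21.

Jiang, Z., Yang, S. and Ding, P. (2022). Multiply robust estimation of causal effects under principal ignorability. *J. R. Stat. Soc. B* 84, 1423–1445.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

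Levis, A. W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Müller, S. and Šverák, V. (2003). Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.* 157, 715–742.

Nguyen, T. Q., Stuart, E. A., Scharfstein, D. O. and Ogburn, E. L. (2024). Sensitivity analysis for principal ignorability violation in estimating complier and noncomplier average causal effects. arXiv:2303.05032.

Ou, X., He, X. and Nabi, R. (2026). Inference for causal path-specific effects in longitudinal studies with repeated treatments and multiple mediators. arXiv:2610.34349.

Pearl, J. (2009). *Causality*, 2nd ed. Cambridge University Press.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

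Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

Robins, J. M. and Rotnitzky, A. (2001). Comment on "Inference for semiparametric models: Some questions and an answer". *Statist. Sinica* 11, 920–936.

Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* 108, 231–238.

Stegall, C. (1978). Optimization of functions on certain subsets of Banach spaces. *Math. Ann.* 236, 171–176.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–620.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: Efficiency bounds, multiple robustness and sensitivity analysis. *Ann. Statist.* 40, 1816–1845.

Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2014). Identification of natural direct effects when a confounder of the mediator is directly affected by exposure. *Epidemiology* 25, 282–291.

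VanderWeele, T. J. (2010). Bias formulas for sensitivity analysis for direct and indirect effects. *Epidemiology* 21, 540–551.

---

# Supplementary Material

Section A gives a sufficient condition for robustness and then necessary conditions. Section B proves the results of the main text. We write $\Lambda[g]$ for the mean of $g(F)$ under $\Lambda$.

## A Auxiliary results

### A.1 A sufficient condition for robustness

The first lemma is the usual augmented weighting construction.

**Lemma S1.** *Let $\phi(x,q)$ be bounded and measurable on $\mathcal X\times\mathcal Q$, and affine in each $q_j$, $j\in S$, separately. For every $q'\in\mathcal P$ there is a bounded function $\Psi$ of one observation such that $\mathbb E_q[\Psi]=\mathbb E[\phi(X,q(X))]$ whenever $q\in\mathcal P$ agrees with $q'$ except possibly at one node of $S$.*

*Proof.* The rows of a table sum to one. For $j\in S$ we can therefore write

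$$\phi(x,q_j,q'_{-j}(x))=\sum_{v_{\mathrm{pa}(j)},\,v_j}c_j(x,v_{\mathrm{pa}(j)},v_j)\,q_j(v_j\mid v_{\mathrm{pa}(j)})$$

with $c_j$ bounded and measurable. Set

$$\Psi=\phi(X,q'(X))+\sum_{j\in S}\frac{c_j(X,V_{\mathrm{pa}(j)},V_j)-\mathbb E_{q'}[c_j\mid X,V_{\mathrm{pa}(j)}]}{P_{q'}(V_{\mathrm{pa}(j)}\mid X)}.$$

Suppose that only table $j$ differs. Every other summand has conditional mean zero given $X$ and the parents of its node. The denominator of summand $j$ is correct, because it does not involve table $j$. The conditional mean of that summand given $X$ is thus $\phi(X,q(X))-\phi(X,q'(X))$. ∎

Consequently, a ratio of two such averages with positive denominator is robust at each node of $S$. To see this, choose the unknown table in $q'$ arbitrarily, take a ratio of sample means, and let $\varepsilon_n=n^{-1/4}$. The same holds for a Lipschitz function of finitely many such ratios.

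### A.2 Oscillation at one node

Fix a node $j$ and maps $q^1,\dots,q^I\in\mathcal P$ that agree at all other nodes. Let $\mathcal W$ be the set of measurable maps $w$ from $\mathcal X$ to the probability simplex in $\mathbb R^I$. It is a convex, weakly compact subset of $L_2(\nu;\mathbb R^I)$. Weakly open sets below are relative to $\mathcal W$. Call $w$ *pure* if its values are vertices of the simplex.

Put $q_w=\sum_iw_iq^i$ and $P_w=P_{q_w}$. The joint mass function is affine in table $j$, so

$$P_w(v\mid x)=\sum_iw_i(x)\,P_{q^i}(v\mid x).\tag{s1}$$

**Lemma S2.** *The pure maps are weakly dense in $\mathcal W$. For every $n$ and every event $A$, the function $w\mapsto P_w^n(A)$ is weakly continuous.*

*Proof.* Since $\nu$ is nonatomic, the theorem of Dvoretzky et al. (1951) applies. For any $w$ and finitely many integrable functions $g_l$, it gives a pure $w'$ with $\int g_lw_i'\,d\nu=\int g_lw_i\,d\nu$ for all $i$ and $l$. This proves density.

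By (s1), $P_w^n(A)$ is a finite sum of terms $\int K(x_1,\dots,x_n)\prod_lw_{i_l}(x_l)\,d\nu^n$ with bounded $K$. Such a term is weakly continuous if $K$ is a finite linear combination of indicators of product sets. These combinations are dense in $L_1(\nu^n)$, and $0\le w_i\le1$. Each term is therefore a uniform limit of weakly continuous functions. ∎

The next lemma allows us to work with pointwise rates of convergence. Its passage from weak to strong convergence uses a device familiar from convex integration (Müller and Šverák, 2003).

**Lemma S3.** *Let $H:\mathcal W\to\mathbb R$ be norm continuous. Suppose that there are estimators $\widehat T_n$ and constants $\varepsilon_n\to0$ with $P_w^n\{|\widehat T_n-H(w)|>\varepsilon_n\}\to0$ for every $w$. If $G$ is weakly open and $H\le t$ at every pure point of $G$, then $H\le t$ on $G$.*

*Proof.* Suppose that $H(w^0)=t+2\gamma$ for some $w^0\in G$ and $\gamma>0$. Put $t_k=t+\gamma+\gamma2^{-k}$ and $G_0=G$. We construct decreasing weakly open sets $G_k$ and points $w^k\in G_k$ with $H(w^k)=t_k$.

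Given $w^k$, choose $n_k\ge k+1$ so large that $2\varepsilon_{n_k}<\gamma2^{-k}$ and the event $A_k=\{|\widehat T_{n_k}-t_k|\le\varepsilon_{n_k}\}$ has $P_{w^k}^{n_k}(A_k)>1/2$. Define

$$G_{k+1}=\big\{w\in G_k:\ P_w^{n_k}(A_k)>1/2,\ \ \langle w^k-w,w^k\rangle<2^{-k}\big\}.$$

By Lemma S2, this is a weakly open neighborhood of $w^k$. It contains a convex weak neighborhood of $w^k$, which in turn contains a pure point $w'$. We have $H(w')\le t<t_{k+1}<H(w^k)$. By continuity, the segment from $w^k$ to $w'$ contains a point $w^{k+1}\in G_{k+1}$ with $H(w^{k+1})=t_{k+1}$.

Let $w^\infty$ be the weak limit of a subsequence. Since $w^l\in G_{k+1}$ for all $l>k$, we have, for every $k$,

$$P_{w^\infty}^{n_k}(A_k)\ge1/2,\qquad \langle w^k-w^\infty,w^k\rangle\le2^{-k}.$$

Along the subsequence, therefore,

$$\|w^k-w^\infty\|^2\le2^{-k}-\langle w^k-w^\infty,w^\infty\rangle\to0.$$

Hence $H(w^\infty)=t+\gamma$. On $A_k$,

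$$|\widehat T_{n_k}-H(w^\infty)|\ge\gamma2^{-k}-\varepsilon_{n_k}>\varepsilon_{n_k}.$$

This contradicts the assumed convergence at $w^\infty$. ∎

Call a bounded Borel function $\psi(x,q)$ on $\mathcal X\times\mathcal Q^\circ$ a *certificate* for $(T,t)$ if it is upper semicontinuous in $q$ and, for all $q\in\mathcal P$,

$$\mathbb E[\psi(X,q(X))]<0\quad\Longrightarrow\quad T(q)\le t.$$

**Lemma S4.** *Let $T$ be robust at $j$, and let $\psi$ be a certificate for $(T,t)$. If $\mathbb E[\sum_iw_i(X)\psi(X,q^i(X))]<0$, then $T(q_w)\le t$.*

*Proof.* First suppose that the common tables $q_{-j}$ are polynomial. The weights that satisfy the strict inequality form a weakly open set $G$. At a pure $w'\in G$, the inequality reads $\mathbb E[\psi(X,q_{w'}(X))]<0$, so $T(q_{w'})\le t$. Now apply Lemma S3 to $H(w)=T(q_w)$.

In general, $q_{-j}$ takes values in a compact convex subset of the relative interior. Approximate it in $L_2(\nu)$ by continuous maps into that set. Approximate these uniformly by their Bernstein polynomials, which stay in the set. A subsequence of the resulting polynomials converges to $q_{-j}$ almost everywhere. By upper semicontinuity and the reverse Fatou lemma, the strict inequality holds for all sufficiently late approximants. The polynomial case and the continuity of $T$ finish the proof. ∎

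### A.3 Oscillation at several nodes

An *$S$-splitting* of $q\in\mathcal P$ is a random element $\widetilde q$ of $\mathcal Q$ with two properties:

- given $X$, the tables $\widetilde q_j$, $j\in S$, are independent, take values in $\mathcal R_j$, and have means $q_j(X)$;
- for $j\notin S$, $\widetilde q_j=q_j(X)$.

Splittings always exist. For example, use barycentric coordinates in a triangulation of each $\mathcal Q_j$ by its vertices.

**Lemma S5.** *Let $T$ be robust at every node of $S$. Let $\Phi:\mathcal Q\to\mathbb R$ be bounded and upper semicontinuous, and suppose that its restriction to $\mathcal Q^\circ$ is a certificate for $(T,t)$. If some $S$-splitting of $q$ has $\mathbb E[\Phi(\widetilde q)]<0$, then $T(q)\le t$.*

*Proof.* For a bounded upper semicontinuous $\psi$ on $\mathcal Q^\circ$, define

$$C_j\psi(q)=\inf\sum_iw_i\psi(q^i).$$

The infimum is over finite convex combinations $q=\sum_iw_iq^i$ of points of $\mathcal Q^\circ$ that agree with $q$ outside node $j$. The function $C_j\psi$ is bounded. It is also upper semicontinuous, because for $q'$ near $q$ the points $q^i+q'-q$ form an admissible combination for $q'$.

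We claim that $C_j\psi$ is a certificate whenever $\psi$ is one and $j\in S$. Suppose that $\mathbb E[C_j\psi(q(X))]<0$. If $q$ takes finitely many values, choose a nearly optimal combination on each level set, adding terms of weight zero so that all combinations have the same length. Lemma S4 gives $T(q)\le t$. A general $q\in\mathcal P$ is a uniform limit of finitely valued maps into the same compact set. The reverse Fatou lemma and the continuity of $T$ then prove the claim.

Apply $C_j$ successively to $\Phi$ for all $j\in S$, and call the resulting certificate $\Phi^*$. For $0<\epsilon<1$, the point $(1-\epsilon)\widetilde q+\epsilon q(X)$ lies in $\mathcal Q^\circ$. Its tables are conditionally independent with means $q_j(X)$. Using the definition of $C_j$ at one node at a time gives

$$\Phi^*(q(X))\le\mathbb E\big[\Phi\{(1-\epsilon)\widetilde q+\epsilon q(X)\}\mid X\big].$$

Take expectations and let $\epsilon\downarrow0$. Upper semicontinuity on $\mathcal Q$ yields $\mathbb E[\Phi^*(q(X))]\le\mathbb E[\Phi(\widetilde q)]<0$. ∎

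**Lemma S6.** *Let $\mathcal K\supseteq\mathcal K_{\rm ie}$ be a causal model. Let $T$ be compatible with $\mathcal K$ and robust at every node of $S$, and let $\widetilde q$ be an $S$-splitting of $q$. Suppose that, almost surely, every $\Lambda$ with $(\widetilde q,\Lambda)\in\mathcal K$ satisfies*

$$\Lambda[b]=\beta(\widetilde q),\qquad \phi^-(\widetilde q)\le\Lambda[ab]\le\phi^+(\widetilde q),$$

*where $\beta$ and $\phi^\pm$ are bounded and measurable and $\mathbb E[\beta(\widetilde q)]>0$. Then*

$$\frac{\mathbb E[\phi^-(\widetilde q)]}{\mathbb E[\beta(\widetilde q)]}\le T(q)\le\frac{\mathbb E[\phi^+(\widetilde q)]}{\mathbb E[\beta(\widetilde q)]}.$$

*Proof.* For $q'\in\mathcal Q$, let $\Phi_t(q')=\max\{\Lambda[(a-t)b]:(q',\Lambda)\in\mathcal K\}$. The set $\mathcal K$ is compact and has a nonempty section over every $q'$, so $\Phi_t$ is bounded and upper semicontinuous.

If $\mathbb E[\Phi_t(q'(X))]<0$ for some $q'\in\mathcal P$, every law in $\mathcal K$ that generates $q'$ has $\mathbb E[(a-t)b]<0$. Compatibility then gives $T(q')<t$. Thus $\Phi_t$ is a certificate.

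When $t$ exceeds the stated upper bound, $\mathbb E[\Phi_t(\widetilde q)]\le\mathbb E[\phi^+(\widetilde q)]-t\,\mathbb E[\beta(\widetilde q)]<0$. Lemma S5 gives $T(q)\le t$, which proves the upper bound. For the lower bound, replace $(T,a)$ by $(-T,-a)$. ∎

## B Proofs of the main results

### B.1 Existence and uniqueness (Theorem 1)

For (a), let $S$ be the set of nodes that enter $a$ or $b$. Take a law in $\mathcal K_{\rm ie}$ that generates $q$. Its response functions at the nodes of $S$ define an $S$-splitting $\widetilde q$.

If $(\widetilde q,\Lambda)\in\mathcal K_{\rm sw}$ and $j\in S$, every entry of $F_j$ has a degenerate law under $\Lambda$. Hence $F_j=\widetilde q_j$ almost surely under $\Lambda$, so $\Lambda[b]=b(\widetilde q)$ and $\Lambda[ab]=a(\widetilde q)b(\widetilde q)$. Lemma S6 gives the assertion.

For (b), apply identification to full-data laws whose conditional distribution does not depend on $x$. This gives functions $\phi$ and $\beta$ on $\mathcal Q^\circ$ such that $\Lambda[ab]=\phi(q)$ and $\Lambda[b]=\beta(q)$ whenever $(q,\Lambda)\in\mathcal K_{\rm ie}$.

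Mixing two laws of $F_j$, with the laws at the other nodes held fixed, preserves independence. Thus $\phi$ and $\beta$ are affine in each table, and they extend to $\mathcal Q$ as polynomials. The ratio $\mathbb E[\phi(q(X))]/\mathbb E[\beta(q(X))]$ is a rule. It is compatible because $\mathcal K_{\rm ie}\subseteq\mathcal K_{\rm sw}$, and multiply robust by Lemma S1.

The final statement of the theorem follows by taking $b=1$. ∎

### B.2 Effects within principal strata (Theorem 2 and Proposition 1)

***Proof of Theorem 2.*** Let $b=\mathbb I(U=u)$, $a=Y_{zM_{z'}}$ and $\phi=e_u\eta_{zz'}$. For a contrast, take the corresponding differences in $a$ and $\phi$. The identities

$$\Lambda[b]=e_u,\qquad \Lambda[ab]=\phi(q)\tag{s2}$$

hold under $\mathcal K_{\rm ie}$, and both right sides are affine in each table. So $T^{\rm CL}$ is compatible and, by Lemma S1, quadruply robust.

We show that (s2) also holds for every $(q,\Lambda)$ in the stated causal model with $q_j\in\mathcal R_j$ for all $j\in S$.

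- In case (i), $U$ is degenerate and $\Lambda[b]=e_u\in\{0,1\}$. If $e_u=1$, then $D_z=d_z$ almost surely and $\Lambda[Y_z]=\eta_{zz}$.
- In case (ii), monotonicity gives $\Lambda[b]=e_u$. Since $r$ and $s$ are deterministic tables, $Y_z$ equals the constant $\eta_{zz}$ almost surely on $\{D_z=d_z\}$. This event contains $\{U=u\}$.
- In cases (iii) and (iv), two of $F_D,F_M,F_Y$ are degenerate, so the three are independent. Also $\Lambda[b]=e_u$, by degeneracy of $F_D$ or by monotonicity. Under $\mathcal K_{\rm sw}$, $M_{zd}$ has law $r_{zd}$ and $Y_{zdm}$ has mean $\mu_{zd}(m)$. Hence $\Lambda[bY_{zM_{z'}}]=e_u\eta_{zz'}$.

For an $S$-splitting, separate affinity and conditional independence give $\mathbb E[\phi(\widetilde q)]=\mathbb E[\phi(q(X))]$, and likewise for $e_u$. Lemma S6 now yields $T=T^{\rm CL}$. ∎

***Proof of Proposition 1.*** Fix $q\in\mathcal Q$ and a mediator level $m_*$. Start from the law $\Lambda^0$ under which $Z\sim\pi$, $U\sim e$, all $M_{zd}\sim r_{zd}$ and all $Y_{zdm}\sim s_{zdm}$ are independent. Define

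$$A_1=e_{11}\mathbb I(U=10)-e_{10}\mathbb I(U=11),\qquad B_1=Y_{11m_*}-\mu_{11}(m_*),$$

$$A_0=e_{00}\mathbb I(U=10)-e_{10}\mathbb I(U=00),\qquad B_0=\mathbb I(M_{00}=m_*)-r_{00}(m_*).$$

Let $W$ be one of $B_0B_1$, $A_1B_1$ and $A_0B_0$, so that $|W|\le1$. Given $(Z,D_z,M_{zd},Y_{zdm})$, both $A_z$ and $B_{1-z}$ have mean zero under $\Lambda^0$. For either $z$, one of these is a factor of $W$, and the two factors of $W$ are conditionally independent. Thus $W$ has conditional mean zero.

It follows that the law with density $1+W$ relative to $\Lambda^0$ has the same single-world margins as $\Lambda^0$. It therefore belongs to $\mathcal K_{\rm sw}$ with monotonicity.

Put $\rho=r_{00}(m_*)$, and let $\sigma^2$ be the variance of $s_{11m_*}$. The three choices of $W$ change the mean of $\mathbb I(U=10)Y_{1M_0}$ by

$$e_{10}\,\rho(1-\rho)\,\sigma^2,\qquad e_{10}e_{11}\,\rho\,\sigma^2,\qquad e_{10}e_{00}\,\rho\,\{\mu_{11}(m_*)-\eta_{10}\},$$

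respectively. These are nonzero polynomials that do not involve $\pi$. They are affine in $p$, $r$ and $s$, respectively. Lemma S1 gives the first three rules.

For the last rule, modify $\Lambda^0$ by making $D_1$ and $D_0$ independent. The resulting rule is $\mathbb E[p_{11}p_{00}\eta_{10}]/\mathbb E[p_{11}p_{00}]$. It differs from (1) because $p_{11}p_{00}/e_{10}$ is not constant on $\mathcal Q^\circ$. Lemma S1 applies with $S=\{Z,M,Y\}$. ∎

### B.3 The squared error term (Theorem 3 and Remark 2)

We use the variational principle of Stegall (1978). Let $f$ be upper semicontinuous and bounded above on a nonempty closed bounded convex subset of a Hilbert space. Then there are continuous linear functionals $\ell$ of arbitrarily small norm such that $f+\ell$ attains its maximum on that set.

***Proof of Theorem 3.*** *Step 1: the departure is small near deterministic tables.* With the notation of (s2), define, on $\mathcal P$ and $\mathcal Q$ respectively,

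$$g(q)=T(q)\,\mathbb E[e_u]-\mathbb E[\phi(q(X))],\qquad \omega(q)=\max_{\Lambda:(q,\Lambda)\in\mathcal K}\big\{|\Lambda[ab]-\phi(q)|+|\Lambda[b]-e_u|\big\}.$$

Compatibility and $|T|\le1$ imply $|g(q)|\le\mathbb E[\omega(q(X))]$. The function $\omega$ is upper semicontinuous. By (s2), it vanishes on the compact set where $q_j\in\mathcal R_j$ for all $j\in S$.

Since $T\ne T^{\rm CL}$, we may assume that $g(q^0)=4\gamma>0$ for some $q^0$, after changing the signs of $T$, $a$ and $\phi$ if necessary. Let $\mathcal Q_j^\epsilon$ be $\mathcal Q_j$ contracted toward its centroid by the factor $1-\epsilon$. Choose $\epsilon>0$ so small that:

- $q_j^0$ takes values in $\mathcal Q_j^\epsilon$ for all $j\in S$;
- $\omega(q)<\gamma$ whenever $q_j$ is a vertex of $\mathcal Q_j^\epsilon$ for all $j\in S$.

*Step 2: choice of the center.* Let $\mathcal C$ consist of the maps that equal $q^0$ outside $S$ and have $q_j(x)\in\mathcal Q_j^\epsilon$ for $j\in S$. This set is closed, bounded and convex in $L_2(\nu)$, and $g$ is bounded and continuous on it.

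Choose $\kappa>0$ with $\kappa\|q\|^2\le\gamma$ on $\mathcal C$. By Stegall's principle, there is an $\ell$ with $|\ell|\le\gamma$ on $\mathcal C$ such that $g+\kappa\|\cdot\|^2+\ell$ has a maximizer $\widehat q\in\mathcal C$. Comparison with $q^0$ gives $g(\widehat q)\ge\gamma$.

By Step 1, there is then a $j\in S$ such that $\widehat q_j(x)$ is not a vertex of $\mathcal Q_j^\epsilon$ on a set of positive measure. A point that is not a vertex can be moved both ways along the difference of two vertices, and there are finitely many such directions. So there are distinct $f,f'\in\mathcal R_j$, a number $\delta_0>0$ and a set $B$ with $\nu(B)>0$ such that

$$\widehat q_j(x)\pm\delta_0v\in\mathcal Q_j^\epsilon\quad\text{for }x\in B,\qquad v=f-f'.$$

The entries of $v$ lie in $\{-1,0,1\}$.

*Step 3: indistinguishable alternatives.* Fix $0<\delta\le\delta_0$. By Lemma S2, and because the weak topology is metrizable on bounded subsets of $L_2(\nu)$, there are functions $\sigma_k:\mathcal X\to\{-1,1\}$ that converge weakly to zero. Obtain $q^k\in\mathcal C$ from $\widehat q$ by adding $\delta\sigma_k\mathbb I_Bv$ to table $j$. Then

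$$\ell(q^k)\to\ell(\widehat q),\qquad \|q^k\|^2\to\|\widehat q\|^2+\delta^2|v|^2\nu(B).$$

Set $3c=\kappa|v|^2\nu(B)$. Maximality of $\widehat q$ gives $\limsup_kg(q^k)\le g(\widehat q)-3c\delta^2$.

The functions $\phi$ and $e_u$ are affine in table $j$, so their averages under $q^k$ converge to those under $\widehat q$. Since $0<\mathbb E[e_u]\le1$, it follows that

$$\limsup_kT(q^k)\le T(\widehat q)-3c\delta^2.$$

Take any estimator and let $A=\{|\widehat T_n-T(\widehat q)|<c\delta^2\}$. If $P_{\widehat q}^n(A)\le1/2$, the bound holds at $\widehat q$. Otherwise, Lemma S2 gives $P_{q^k}^n(A)>1/2$ for all large $k$. For all large $k$ we also have $|\widehat T_n-T(q^k)|\ge c\delta^2$ on $A$, so the bound holds at $q^k$. ∎

***Proof of Remark 2.*** Put $\omega=C(1-\max_{u'}e_{u'})$, which is continuous and vanishes when $p\in\mathcal R_D$. By (2), $\phi-te_u+\omega$ is a certificate for $(T,t)$. If $T$ is robust at $D$, Lemma S5 gives $T\le T^{\rm CL}$, and changing signs gives equality. The proof of Theorem 3 applies with this $\omega$, since it used compatibility only to obtain $|g|\le\mathbb E[\omega]$. ∎

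### B.4 The range of robust answers (Theorem 4)

Take $a=Y_{1M_1}-Y_{1M_0}$ and $b=\mathbb I(U=u)$. Given $X$, draw a mediator response function whose entries $(m_1,m_0)$ at $(1,d_1)$ and $(0,d_0)$ are maximally coupled. That is, put mass $\min\{r_{1d_1}(m),r_{0d_0}(m)\}$ on each pair $(m,m)$ and couple the residual masses independently. Draw the other two entries independently from their rows of $r$. Then

$$\mathbb P(m_1=m,\ m_0\ne m\mid X)=\Delta(m)_+.\tag{s3}$$

For (a), use this response function in a $\{D,M\}$-splitting. Under any $\Lambda$ with $(\widetilde q,\Lambda)\in\mathcal K_0$, the stratum is degenerate. If it equals $u$, then $M_1=m_1$, $M_0=m_0$ and $\Lambda[Y_1]=\mu(m_1)$. In that case $a=0$ when $m_1=m_0$, and $\mu(m_1)-1\le\Lambda[a]\le\mu(m_1)$ otherwise. Lemma S6 and (s3) give $\tau^-\le T\le\tau^+$.

For (b), we first show that every value in $[\tau^-(q),\tau^+(q)]$ is possible. Given $X$, draw $Z\sim\pi$, $U\sim e$ and the above mediator response function independently. Given these, draw $Y_{zdm}$ from $s_{zdm}$ if $m=M_{zd}$, and from a Bernoulli law with mean $1-\alpha$ otherwise, where $\alpha\in[0,1]$. This law belongs to $\mathcal K_0$ with monotonicity and generates $q$. By (s3), its indirect effect is $\alpha\tau^++(1-\alpha)\tau^-$.

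Now let $\Delta^0$ be $\Delta$ evaluated at $q^0$, and define

$$h^+(x,m,y)=y\,\mathbb I\{\Delta^0(m,x)>0\},\qquad h^-(x,m,y)=(y-1)\,\mathbb I\{\Delta^0(m,x)>0\}.$$

Then $\tau^{h^+}\le\tau^+$ and $\tau^{h^-}\ge\tau^-$ throughout $\mathcal P$, with equality at $q^0$. For $\alpha\in[0,1]$, consider

$$T=\alpha\max(\tau^{h^+},0)+(1-\alpha)\min(\tau^{h^-},0).$$

Since $\tau^-\le0\le\tau^+$, this rule lies in $[\tau^-,\tau^+]$ everywhere and is therefore compatible. It is quadruply robust by Lemma S1. Its value at $q^0$ is $\alpha\tau^+(q^0)+(1-\alpha)\tau^-(q^0)$. ∎

### B.5 Classification of local rules (Theorem 5)

***Sufficiency.*** The integrands in (3) are affine in each table, so $\tau^h$ is quadruply robust by Lemma S1. Condition (4) says that $0\le h\le\lambda$ and $0\le y-h\le1-\lambda$. Hence

$$\mu(m')-\mu^h(m')+\mu^h(m)\in[0,1]\quad\text{for all }m,m'.$$

Given $X$, draw $Z\sim\pi$, $U\sim e$ and all $M_{zd}\sim r_{zd}$ independently. Given these, draw each $Y_{zdm}$ from $s_{zdm}$, with one exception. For $m\ne M_{1d_1}$, let $Y_{1d_1m}$ be Bernoulli with mean $\mu(M_{1d_1})-\mu^h(M_{1d_1})+\mu^h(m)$.

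The exception concerns only values that are never observed. The law thus belongs to $\mathcal K_0$ and generates $q$. It satisfies monotonicity, principal ignorability and (6), so its indirect effect is $\tau^h(q)$.

***Necessity.*** Let $T$ be local, compatible and quadruply robust, with integrand $\phi$.

*Step 1: pointwise bounds.* Fix $q^*\in\mathcal Q^\circ$ with $\Delta\equiv0$. Theorem 4 gives $\mathbb E[\phi(X,q^*)]=0$. We may therefore subtract $\phi(x,q^*)$ from $\phi(x,q)$ without changing $T$, and assume that $\phi(x,q^*)=0$.

Apply Theorem 4 to the map that equals a constant $q$ on a measurable set $B$ and equals $q^*$ elsewhere. Since $B$ is arbitrary,

$$e_u\sum_m\Delta(m)_+\{\mu(m)-1\}\le\phi(x,q)\le e_u\sum_m\Delta(m)_+\,\mu(m)\tag{s4}$$

for almost every $x$. By continuity and a countable dense set of values of $q$, one null set serves for all $q\in\mathcal Q^\circ$.

*Step 2: separate affinity.* For every $t$, the function $\phi-te_u$ is a certificate for $(T,t)$. Let $q^1,q^2\in\mathcal Q^\circ$ differ at one node only. Apply Lemma S4, with weights $(1/2,1/2)$, to the maps that equal $q^i$ on $B$ and $q^*$ elsewhere. Since $e_u$ is affine and $t$ is arbitrary,

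$$\mathbb E\big[\mathbb I_B\,\phi\{X,(q^1+q^2)/2\}\big]\le\tfrac12\,\mathbb E\big[\mathbb I_B\{\phi(X,q^1)+\phi(X,q^2)\}\big].$$

The same argument for $-T$ gives equality. As in Step 1, the midpoint identity then holds for almost every $x$, simultaneously for all such pairs. So $\phi(x,\cdot)$ is affine in each table. It extends to $\mathcal Q$ as a polynomial, and (s4) remains valid there. Fix such an $x$ and suppress it.

*Step 3: dependence on $p$ and $r$.* By (s4), $\phi$ vanishes on the edge $e_u=0$ of the triangle $\mathcal Q_D$. Affinity in $p$ gives $\phi=e_u\chi(r,s)$.

The function $\chi$ is affine in $r$, so it is a sum of affine functions of the four rows of $r$. By (s4), it vanishes whenever $r_{1d_1}=r_{0d_0}$. It therefore does not depend on the other two rows, and

$$\chi(r,s)=\sum_m\Delta(m)L_m(s)$$

for functions $L_m$ that can be taken affine in $s$. Let $r_{1d_1}$ and $r_{0d_0}$ be point masses at distinct levels $m$ and $m'$. Then (s4) becomes

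$$\mu(m)-1\le L_m(s)-L_{m'}(s)\le\mu(m).\tag{s5}$$

*Step 4: dependence on $s$.* Write $s_m$ for the row $s_{1d_1m}$. If $s_m$ and $s_{m'}$ are both point masses at $0$, then (s5) and its version with $m,m'$ interchanged give $L_m=L_{m'}$, whatever the other rows are. The difference $L_m-L_{m'}$ is a sum of affine functions of single rows. Hence it depends only on $s_m$ and $s_{m'}$.

Let $s_m$ be the point mass at $y$ and all other rows the point mass at $0$. By the preceding paragraph, all $L_{m'}$ with $m'\ne m$ then coincide. Call the common value of $L_m-L_{m'}$ at this table $h(m,y)$. Then $h(m,0)=0$, and additivity over rows gives

$$L_m(s)-L_{m'}(s)=\mu^h(m)-\mu^h(m')\quad\text{for every }s.$$

Since $\sum_m\Delta(m)=0$, we obtain $\phi=e_u\sum_m\Delta(m)\mu^h(m)$. The values of $h$ are boundary values of $\phi(x,\cdot)$, so they are measurable in $x$. Setting $h=0$ on the exceptional null set gives $T=\tau^h$.

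*Step 5: the constraint on $h$.* At point masses, (s5) reads

$$y-1\le h(m,y)-h(m',y')\le y\qquad(m\ne m').$$

Taking $y=y'=1$ and interchanging $m,m'$ shows that $h(m,1)$ has a common value $\lambda$. The following choices then give the four inequalities in (4):

- $y=0$ gives $h(m',y')\ge0$;
- $y=1$ gives $h(m',y')\le\lambda$;
- $y'=0$ gives $h(m,y)\le y$;
- $y'=1$ gives $h(m,y)\ge y+\lambda-1$.

In particular, $0\le\lambda\le1$. When $\mathcal Y=\{0,1\}$, condition (4) forces $h(x,m,y)=\lambda(x)y$, which gives (5). ∎
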